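\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LTLf}{\ensuremath{\mathrm{LTL}_f}}
\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Avoid}{\textnormal{\textsc{Avoid}}}
\newcommand{\Excuse}{\textnormal{\textsc{Excuse}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\any}{{\ast}}
\newcommand{\water}{\mathit{water}}
\newcommand{\wet}{\mathit{wet}}
\newcommand{\rain}{\mathit{rain}}
\newcommand{\pty}{\mathrm{par}}
\newcommand{\Bad}{\mathit{Bad}}

\title{A Decidability Dichotomy for Inexcusable Responsibility\\
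in \LTLf{} and \LTL{} under Structural Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is inexcusably responsible for an outcome if another strategy would have prevented it without doing worse in any circumstances. We study this notion for one agent that observes the whole trace, when the environment answers each move through a fixed finite structural equation. We ask whether some strategy avoids responsibility, and whether a recorded history is excused by some strategy. Call the equation \emph{masking} if two moves that the source of its exogenous input cannot distinguish reveal different information about that input. Without masking, both problems are decidable. For every masking equation, including $\wet=\water\lor\rain$, both are $\Sigma^0_1$-complete for \LTLf{} with stopping strategies and $\Sigma^1_3$-complete for \LTL{}. If an \LTLf{} agent may run forever, a blameless strategy can always be synthesized, but excusing a history remains undecidable under masking.
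\end{abstract}

\section{Introduction}

Judgments of responsibility compare what happened with what would have happened had the agent acted differently. This comparison has been formalized in logics of agency \citep{LLM14}, in games \citep{BFM21}, and in structural equation models \citep{CH04,TSR22}. \citet{DLPP24} gave it a computational treatment for temporal specifications. They single out \emph{inexcusable} passive responsibility, where the strategy that would have prevented the outcome must also dominate the actual one. They show that the strategies that avoid it are the best-effort strategies of reactive synthesis, and so reduce responsibility-aware synthesis to best-effort synthesis \citep{ADR21}.

Their counterfactuals hold fixed an environment \emph{strategy}, which may react to everything the agent has done. Consider their example of a robot tending a plant. The robot may plead that, had it watered in the morning, the afternoon rain might have stayed away. An environment strategy can behave like that, so the excuse is accepted. Causal models rule such excuses out by holding fixed the exogenous circumstances \citep{Pearl09}. Here one would write
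\[
\wet=\water\lor\rain
\]
and compare strategies on the same sequence of rainfall. We ask whether responsibility remains computable after this change.

We consider \emph{mechanisms}, which consist of a finite structural equation and a description of what its exogenous input may depend on. The unrestricted environment of De Giacomo et al.\ is one mechanism, and the weather above is another. We study two problems: \emph{(i)} whether the agent has a strategy that can never incur inexcusable responsibility, and \emph{(ii)} whether an observed history is excused by some strategy consistent with it. The first is the designer's problem. The second is the problem of a judge who has the log of the agent but not its program. Attribution with limited knowledge of strategies is raised as an open direction by \citet{PGL24}.

Our main result classifies all mechanisms. Watering the plant \emph{masks} the rain: it has no influence on the weather, yet it changes what the robot learns about the weather. If a mechanism has no masking, both problems are decidable. If it has any, both are $\Sigma^0_1$-complete for \LTLf{} with the stopping strategies of De Giacomo et al., and $\Sigma^1_3$-complete for \LTL{} on infinite traces. In particular, for one \LTL{} formula over $\water$ and $\wet$, the robot can avoid responsibility exactly when there is a non-constructible set of integers. We also identify what stays computable for every mechanism. A given stopping strategy can be checked, and an \LTLf{} agent that is allowed to run forever has a computable blameless strategy. Even for that agent, masking makes the judge's problem undecidable.

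Best-effort, or admissible, strategies always exist against unrestricted environments when plays may be infinite \citep{Ber07,ADR21}. \citet{BPRS17} show that they can fail to exist under imperfect information and study the resulting decision problems. Comparing strategies on the same fully visible input sequence is remorse-free dominance \citep{DF11}, whose undominated strategies are studied by \citet{Bre16}. This is a mechanism without masking. Undecidability is known for synthesis with several differently informed processes \citep{PR90}, and for specifications that relate several traces \citep{FHLST18}. Our reductions share the $\forall\exists$ pattern of the latter. However, we have one agent and an ordinary temporal formula about a trace that the agent sees in full. The only link between two traces is that the same circumstances could have produced both.

\section{Preliminaries}

Let $\Y$ and $\X$ be disjoint finite sets of atoms, controlled by the agent and the environment respectively, and let $\Sigma=2^{\Y\cup\X}$. A letter $Y\cup X\in\Sigma$ has \emph{move} $Y\subseteq\Y$ and \emph{response} $X\subseteq\X$. A \emph{trace} is a finite or infinite word over $\Sigma$. Positions start at $0$, and $\lambda$ is the empty word.

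\LTLf{} and \LTL{} are linear temporal logic on nonempty finite traces and on infinite traces. An \LTLf{} formula has an equivalent NFA of exponential size and an equivalent DFA of doubly exponential size \citep{DV13,DV15}. Call a language of finite or infinite words \emph{definable} if it is first-order definable. Up to the empty word, the definable languages are effectively the same as the \LTLf{}- or \LTL{}-definable ones and the aperiodic regular ones \citep{DG08}. They are effectively closed under Boolean operations, concatenation, and quotients by letters. The set of finite prefixes of an aperiodic language is aperiodic. Hence the prefix set and the topological closure of a definable language of infinite words are definable.

An \emph{agent strategy} is a function $\sigma:(2^\X)^*\to 2^\Y\cup\{\mathtt{stop}\}$ with $\sigma(\lambda)\ne\mathtt{stop}$. An \emph{environment strategy} is a function $(2^\Y)^+\to2^\X$. In each round the agent moves and the environment responds, until the agent stops. The resulting trace is the \emph{play}. We write $\psi$ for the outcome to be avoided and $G$ for the set of traces satisfying $\neg\psi$. A play \emph{succeeds} if it is in $G$, and \emph{fails} otherwise. We consider three semantics.
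\begin{itemize}
\item \emph{Mandatory stopping}, as in \citet{DLPP24}. Here $\psi$ is in \LTLf{}, and strategies must stop on every sequence of responses. By K\"onig's lemma, a strategy is a finite tree.
\item \emph{Optional stopping}. Here $\psi$ is in \LTLf{}, strategies need not stop, and infinite plays fail.
\item \emph{Infinite traces}. Here $\psi$ is in \LTL{}, and strategies never stop.
\end{itemize}

The class $\Sigma^0_1$ consists of the recursively enumerable sets. The class $\Sigma^1_3$ consists of the sets defined by a prefix $\exists\forall\exists$ of set quantifiers followed by an arithmetical formula \citep{Rog67}. Completeness refers to computable many-one reductions.

\section{Responsibility}

We keep the definitions of \citet{DLPP24} and change the set of environment strategies over which they range. That set is given by a mechanism instead of an environment specification.

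\begin{definition}[Mechanism]
A \emph{mechanism} over $\Y,\X$ is a triple $M=(U,v,f)$. The finite nonempty set $U$ contains the \emph{exogenous values}. The map $v:2^\Y\to V$, with $V$ finite, gives the \emph{view} of each move. The map $f:2^\Y\times U\to2^\X$ is the \emph{structural equation}. A \emph{context} is a function $c:V^+\to U$. It induces the environment strategy
\[
Y_0\cdots Y_t\ \longmapsto\ f\bigl(Y_t,\;c(v(Y_0)\cdots v(Y_t))\bigr).
\]
\end{definition}

The view says which aspects of the agent's behavior may influence the value fed to $f$. If $v$ is constant, a context is a sequence of values fixed in advance.

The \emph{plays of} $\sigma$ are its plays in the various contexts. We write $[\pi]$ for the set of contexts that give the responses of the trace $\pi$ to the moves of $\pi$. Two traces are \emph{compatible} if $[\pi]\cap[\pi']\neq\emptyset$. Let $W(\sigma)$ be the set of contexts in which $\sigma$ succeeds. Then $\sigma'$ \emph{dominates} $\sigma$ if $W(\sigma)\subseteq W(\sigma')$, and \emph{strictly} so if the inclusion is proper. A strategy is \emph{best-effort} if no strategy strictly dominates it.

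\paragraph{Attribution and Anticipation.}
A \emph{history} is a finite trace $h$ with $[h]\ne\emptyset$. A strategy is \emph{consistent} with $h$ if one of its plays extends $h$.

\begin{definition}[Passive Responsibility]
The agent is attributed \emph{passive responsibility} for $\psi$ under $\sigma$ in context $c$ if $c\in W(\sigma')\setminus W(\sigma)$ for some strategy $\sigma'$. The responsibility is \emph{inexcusable} if $\sigma'$ can be chosen to dominate $\sigma$. Either form is attributed \emph{on a history} $h$, with which $\sigma$ is consistent, if it is attributed in some $c\in[h]$. It is \emph{anticipated} if it is attributed in some context.
\end{definition}

Call $\sigma$ \emph{blameless} if it does not anticipate inexcusable responsibility. As De Giacomo et al.\ observe, this means precisely that $\sigma$ is best-effort.

\paragraph{Avoidance and Excuse.}
For a fixed mechanism and semantics we consider two problems.

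\begin{definition}[\Avoid{} and \Excuse{}]
$\Avoid_M$ asks, given $\psi$, whether a blameless strategy exists. $\Excuse_M$ asks, given $\psi$ and a history $h$, whether there is a strategy consistent with $h$ under which the agent is not attributed inexcusable responsibility for $\psi$ on $h$.
\end{definition}

A negative answer to \Excuse{} means that the history convicts the agent, whatever strategy it was following. \Avoid{} is the case $h=\lambda$. Under mandatory stopping, \Avoid{} has negative instances even for the unrestricted environment. If $\neg\psi=\Diamond x$ with $x\in\X$, every strategy is improved by waiting longer for $x$.

\section{Responsibility and Mechanism Properties}

\begin{definition}[Masking]\label{def:mask}
A mechanism is \emph{masking} if there are moves $a,b$ and values $u_0,u_1$ with
\[
v(a)=v(b),\qquad f(a,u_0)\ne f(a,u_1),\qquad f(b,u_0)=f(b,u_1).
\]
Otherwise it is \emph{transparent}.
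\end{definition}

Each move $Y$ partitions $U$ according to the response $f(Y,\cdot)$. Transparency says that moves with the same view induce the same partition.

\begin{theorem}\label{thm:main}
For every fixed mechanism $M$, the problems $\Avoid_M$ and $\Excuse_M$ have the status shown in Table~\ref{tab:main}. The lower bounds for $\Excuse_M$ hold for one fixed history of length two.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l||l|l|}
\hline
\textbf{Semantics}&\textbf{Problem}&\textbf{Transparent $M$}&\textbf{Masking $M$}\\
\hline\hline
\LTLf, mandatory stopping&\Avoid, \Excuse&in 3EXPTIME&$\Sigma^0_1$-complete\\
\hline
\LTLf, optional stopping&\Avoid&always positive&always positive\\
&\Excuse&decidable&undecidable\\
\hline
\LTL, infinite traces&\Avoid, \Excuse&decidable&$\Sigma^1_3$-complete\\
\hline
\end{tabular}
\caption{Avoiding inexcusable responsibility and excusing a history.}
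\label{tab:main}
\end{table}

\begin{corollary}\label{cor:main}
Let $M$ be masking.
\begin{enumerate}
\item Under mandatory stopping, no computable function of $|\psi|$ bounds the least depth of a blameless strategy, over the formulas $\psi$ that have one.
\item There is an \LTL{} formula for which ZFC proves that a blameless strategy exists iff some subset of $\mathbb N$ is not constructible. If ZFC is consistent, it neither proves nor refutes that this strategy exists.
\end{enumerate}
\end{corollary}

Taking $U=2^\X$ and $f(Y,u)=u$ gives a transparent mechanism for every $v$. An injective $v$ yields all environment strategies, and a constant $v$ yields remorse-free dominance. By contrast, consider the environments whose response depends only on the time and the current move. They arise when $v$ is constant, $U$ is the set of all functions $2^\Y\to2^\X$, and $f(Y,u)=u(Y)$. This mechanism is masking whenever $\Y$ and $\X$ are nonempty.

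\begin{example}
Let $\Y=\{\water\}$ and $\X=\{\wet\}$. Let $v$ be constant, let the exogenous value say whether it rains, and let $\wet=\water\lor\rain$. This mechanism is masking, with $a=\emptyset$ and $b=\{\water\}$.

Suppose the plant needs wet soil in both the morning and the afternoon, and afternoon watering is forbidden:
\[
\neg\psi=\wet\land\bigcirc(\wet\land\neg\water).
\]
Let $\sigma$ stay idle for two rounds and stop. Under the mechanism, watering in the morning strictly dominates $\sigma$, so the idle robot anticipates inexcusable responsibility.

Now allow all environment strategies that enforce $\Box(\water\supset\wet)$. Then $\sigma$ is blameless. No strategy that is idle in the morning does better, and every other strategy fails against weather that rains only as long as the robot has never watered. No environment specification excludes this weather while retaining all sequences of rainfall, since each of its plays is also produced by such a sequence.
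\end{example}

\section{Decision Techniques}

This section gives the algorithms. The lower bounds are proved in the Supplementary Material.

A value $u$ \emph{explains} the letter $Y\cup X$ if $f(Y,u)=X$. A letter is \emph{possible} if some value explains it.

\begin{lemma}\label{lem:compat}
Two traces are compatible iff all their letters are possible and the following holds. At every common position $t$ such that their moves have equal views at positions $0,\dots,t$, a single value explains both letters.
\end{lemma}
\begin{proof}
Each position of a trace constrains the context at one view sequence. The two traces constrain the same sequence exactly at the positions described. Values at different sequences can be chosen independently.
\end{proof}

\begin{lemma}\label{lem:plays}
Let $\sigma$ be consistent with $h$. Inexcusable responsibility is attributed on $h$ under $\sigma$ iff there is a strategy $\sigma'$ such that:
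\begin{enumerate}
\item[(i)] no successful play of $\sigma$ is compatible with a failing play of $\sigma'$; and
\item[(ii)] some failing play of $\sigma$ extending $h$ is compatible with a successful play of $\sigma'$.
\end{enumerate}
\end{lemma}
\begin{proof}
A play $\pi$ of a strategy is its play in $c$ iff $c\in[\pi]$. So (i) says that $W(\sigma)\subseteq W(\sigma')$, and (ii) says that $W(\sigma')\setminus W(\sigma)$ intersects $[h]$.
\end{proof}

Two tasks remain decidable regardless of masking.

\begin{theorem}\label{thm:check}
Fix any mechanism and assume mandatory stopping.
\begin{enumerate}
\item Given $\psi$, $\sigma$, and $h$, it is decidable whether inexcusable responsibility is attributed on $h$ under $\sigma$.
\item Whether some strategy does not anticipate passive responsibility for $\psi$ is decidable in 2EXPTIME.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $C^+$ be the set of finite traces compatible with a successful play of $\sigma$. Let $C^-$ be the set of those compatible with a failing play of $\sigma$ that extends $h$. Since $\sigma$ has finitely many plays, both sets are effectively regular by Lemma~\ref{lem:compat}. By Lemma~\ref{lem:plays}, we seek a finite strategy tree with no play in $C^+\setminus G$ and some play in $C^-\cap G$. This is a nonemptiness test for an automaton on finite trees.

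(2) Let $R$ be the set of finite traces compatible with some member of $G$. Every nonempty finite trace of possible letters is a play of some strategy. Hence $\sigma$ anticipates passive responsibility iff it has a play in $R\setminus G$. An NFA of exponential size recognizes $R$ by guessing the member of $G$ and applying Lemma~\ref{lem:compat}. Whether the agent can force a stop outside $R\setminus G$ is therefore a reachability game of doubly exponential size.
\end{proof}

For a transparent mechanism, all strategies can be drawn on one tree in which compatibility is determined by position. This lets us quantify over both $\sigma$ and $\sigma'$ with standard tree automata.

\begin{theorem}\label{thm:transparent}
If $M$ is transparent, then $\Avoid_M$ and $\Excuse_M$ are decidable under all three semantics. For every positive instance, a finite-state witness can be computed. Under mandatory stopping, both problems are in 3EXPTIME.
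\end{theorem}
\begin{proof}
The \emph{direction} of a possible letter $Y\cup X$ is the pair $(v(Y),\{u:f(Y,u)=X\})$. Let $D$ be the finite set of directions. A letter is determined by its move and its direction. By transparency, two possible letters with the same view have a common explanation iff they have the same direction. Lemma~\ref{lem:compat} then shows that two plays are compatible iff their direction words are prefix-comparable or have different views at their first difference.

Represent a strategy by a labeling of $D^*$ with moves and $\mathtt{stop}$. The root is \emph{live}. A child of a live node is live if the node carries a move whose view is that of the child's direction. By transparency, plays correspond exactly to maximal live paths. Success, compatibility, consistency with $h$, and the stopping requirements are all expressible in monadic second-order logic on $D^*$. By Lemma~\ref{lem:plays}, so is the property of being a witness for \Excuse{}. By Rabin's theorems, satisfiability of such a formula is decidable, and a satisfiable formula has a computable regular model \citep{Tho97}.

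Now assume mandatory stopping. Call a node \emph{parting} for $\sigma,\sigma'$ if it is live for both, and either one of them stops there or their moves have different views. A play of $\sigma$ and a play of $\sigma'$ are compatible iff they pass through a common parting node. Condition (i) of Lemma~\ref{lem:plays} thus says that, at each parting node, either all plays of $\sigma$ through it fail or all plays of $\sigma'$ through it succeed. Condition (ii) asks for one parting node and two suitable plays through it.

A nondeterministic automaton on finite trees checks both conditions. It runs the DFA for $G$ along both labelings, guesses the alternative in (i) at each parting node, and guesses the two plays in (ii). Its size is polynomial in $|h|$ and the size of the DFA. We project away $\sigma'$, complement, intersect with the strategies consistent with $h$, and test for nonemptiness. Complementation costs one further exponential.
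\end{proof}

With optional stopping, one blameless strategy can be found without characterizing all of them. We optimize against a random environment, an idea also discussed by \citet{Fae08}.

\begin{theorem}\label{thm:optional}
Fix any mechanism and assume optional stopping. Every \LTLf{} formula has a finite-state blameless strategy, computable in doubly exponential time.
\end{theorem}
\begin{proof}
Take a complete DFA for $G$, and let the environment answer $Y$ with any $f(Y,u)$. Let $A$ be the set of states from which the agent can force a final state, in zero or more rounds. Let $T_\sigma(c)$ be the number of rounds after which the play of $\sigma$ in $c$ first reaches $A$, or $\infty$ if it never does.

Draw all values of $c$ independently and uniformly. Each round consults a new view sequence, so maximizing $\mathbb E[2^{-T_\sigma}]$ is a finite discounted Markov decision problem. Stopping outside $A$ gives no advantage. An optimal positional policy can be computed by linear programming \citep{Put94}. Let $\sigma$ follow it outside $A$, and force a final state and stop once inside $A$. Then $\sigma$ succeeds in $c$ iff $T_\sigma(c)<\infty$.

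Suppose that $\sigma'$ dominates $\sigma$ and $T_\sigma(c)=n$. Then $\sigma$, and hence $\sigma'$, succeeds in all contexts that agree with $c$ on view sequences of length at most $n$. So after $n$ rounds in $c$, the strategy $\sigma'$ has either already succeeded or is in a state from which it forces success. Thus $T_{\sigma'}\le T_\sigma$ everywhere, and optimality gives equality almost surely.

Let $c\in W(\sigma')$ and put $n=T_{\sigma'}(c)<\infty$. The events $T_{\sigma'}=n$ and $T_\sigma=n$ depend on finitely many values of the context and differ by a null set. They are therefore equal, and $c\in W(\sigma)$. So $\sigma'$ does not strictly dominate $\sigma$.
\end{proof}

\section{Conclusions}

Structural equations remove excuses that rely on the circumstances reacting to the agent when they cannot. We have determined, for every mechanism and each of three semantics, whether avoiding inexcusable responsibility and excusing a history remain decidable. The only obstacle is masking, and a single disjunction produces it. Under masking and mandatory stopping, a judge who knows the agent's strategy can always compute a verdict, while a judge who has only the history cannot.

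We have not proved a matching lower bound for the 3EXPTIME procedure, nor found the exact degree of \Excuse{} under optional stopping. Our lower bounds carry over to models that add environment specifications, hidden state, or further agents. Our upper bounds do not cover those extensions.

\section{Supplementary Material}

We first reduce a combinatorial problem, solving a box system, to \Avoid{} and \Excuse{} for any masking mechanism. We then encode computations in box systems, on finite words and on infinite words. Finally we assemble Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\subsection{Hardness Proofs}

\begin{definition}[Box System]
A \emph{box system} $(\Gamma,\approx,K,\T)$ consists of:
\begin{itemize}
\item a finite alphabet $\Gamma$ with an equivalence relation $\approx$;
\item a definable language $K$, which is either a prefix-free subset of $\Gamma^+$ (the \emph{finitary} case) or a subset of $\Gamma^\omega$ (the \emph{infinitary} case);
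\item a nonempty, topologically closed, definable set $\T\subseteq(2^\Gamma)^\omega$ of \emph{tests}.
\end{itemize}
A word $w$ \emph{lies in} a test $S=S_0S_1\cdots$ if $w_k\in S_k$ at every position $k$ of $w$. A set $N\subseteq K$ \emph{meets} $S$ if some word of $N$ lies in $S$. It is \emph{coherent} if any two distinct words of $N$ carry $\approx$-equivalent letters at their first difference. A \emph{solution} is a coherent set that meets every test. It is \emph{maximal} if no coherent subset of $K$ properly contains it.
\end{definition}

A coherent set can be thought of as generated by a player who picks a class of $\approx$ at each step, after which an opponent picks a letter in that class. We use finitary systems with the two stopping semantics, and infinitary systems with infinite traces.

\begin{lemma}\label{lem:box}
Let $M$ be masking. There is a history $h_0$ of length two such that, from any box system, one can compute a formula $\psi$ with the following properties.
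\begin{enumerate}
\item[(a)] $(\psi,h_0)$ is a positive instance of $\Excuse_M$ iff the system has a solution.
\item[(b)] Under mandatory stopping and on infinite traces, $\psi$ is a positive instance of $\Avoid_M$ iff the system has a maximal solution.
\end{enumerate}
Under mandatory stopping, the solutions in (a) and (b) are required to be finite.
\end{lemma}

\begin{proof}
The first move will divide strategies into \emph{candidates}, which describe coherent sets, and \emph{challengers}, which describe tests. A candidate will be dominated by a challenger exactly when its set misses a test.

\paragraph{Encoding.}
Take $a,b,u_0,u_1$ from Definition~\ref{def:mask}, and note that $a\neq b$. Define three letters of $\Sigma$:
\[
\zero=a\cup f(a,u_0),\qquad \one=a\cup f(a,u_1),\qquad \any=b\cup f(b,u_0).
\]
They have the same view, and both $u_0$ and $u_1$ explain $\any$. By Lemma~\ref{lem:compat}, two words over $\{\zero,\one,\any\}$ are compatible iff they have no \emph{clash}, meaning a position where one has $\zero$ and the other has $\one$. Put $h_0=\zero\zero$.

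Write $\Gamma=\{g_1,\dots,g_m\}$. We encode each letter $g\in\Gamma$ and each set $P\subseteq\Gamma$ by a block $\one\one\zero\,\ell_1\cdots\ell_m\,\zero$, where
\[
\text{in }\langle g\rangle:\quad
\ell_j=\begin{cases}\one&\text{if }g_j=g,\\ \zero&\text{if }g_j\approx g,\ g_j\ne g,\\ \any&\text{if }g_j\not\approx g,\end{cases}
\qquad\quad
\text{in }\langle P\rangle:\quad
\ell_j=\begin{cases}\any&\text{if }g_j\in P,\\ \zero&\text{if }g_j\notin P.\end{cases}
\]
The blocks $\langle g\rangle$ and $\langle P\rangle$ clash iff $g\notin P$. For $w\in K$ and $S\in\T$, put
\[
p(w)=\zero\,\langle w_0\rangle\langle w_1\rangle\cdots,\qquad
t(S)=\any\,\langle S_0\rangle\langle S_1\rangle\cdots .
\]
Then
\begin{equation}\label{eq:clash}
p(w)\text{ is compatible with }t(S)\iff w\text{ lies in }S.
\end{equation}

Let $Q$ be the set of finite prefixes, including $\lambda$, of the words $t(S)$ with $S\in\T$. A move is \emph{legal} at $r\in Q$ if $r\ell\in Q$ for some letter $\ell$ with that move. This \emph{expected} letter is unique, since all words $t(S)$ have $\one$ at the same positions. An \emph{escape} is a word $r\ell'$ such that $r\in Q$, the move of $\ell'$ is legal at $r$, and $\ell'$ is not the expected letter for that move. One escape is $\any\zero$. Let $E$ be the set of all the others.

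Let $B$ be the set of letters with move $b$, and define
\[
G=\begin{cases}
p(K)\ \cup\ E\,\Sigma^*\ \cup\ \any\zero\,\Sigma^*\one&\text{in the finitary case},\\
p(K)\ \cup\ E\,\Sigma^\omega\ \cup\ \any\zero\,B^*\zero^\omega&\text{in the infinitary case}.
\end{cases}
\]
In $p(w)$ and $t(S)$, blocks begin exactly at the occurrences of $\one\one$. Relativizing quantifiers to these positions shows that $p(K)$ and $t(\T)$ are definable. By the closure properties in the Preliminaries, so are $Q$, $E$, and $G$, effectively. Choose $\psi$ so that $\neg\psi$ defines $G$.

A \emph{challenger} is a strategy whose first move is $b$. All other strategies are \emph{candidates}. The second and third parts of $G$ begin with the move $b$. So for a candidate $\sigma$,
\[
W(\sigma)=\bigcup_{w\in N(\sigma)}[p(w)],
\qquad\text{where }N(\sigma)=\{w\in K: p(w)\text{ is a play of }\sigma\}.
\]
Since every $p(w)$ begins with $\zero\one$, no candidate succeeds in a context of $[h_0]$.

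\paragraph{Claim 1.}
\emph{Each $N(\sigma)$ is coherent, and each coherent set is contained in $N(\sigma)$ for a candidate $\sigma$ consistent with $h_0$. Under mandatory stopping, both statements hold with ``finite and coherent'' in place of ``coherent''. For candidates, $W(\sigma)\subseteq W(\sigma')$ iff $N(\sigma)\subseteq N(\sigma')$.}

If $g\approx g'$, the blocks $\langle g\rangle$ and $\langle g'\rangle$ have the same moves. If $g\not\approx g'$, then at their first difference one has move $a$ and the other has move $b$. Hence $N$ is coherent iff any two words of $p(N)$ have the same move at their first difference. The plays of a strategy have this property. Conversely, if $p(N)$ has it, then so does $p(N)\cup\{h_0\}$, and every proper prefix of a word in this set determines the next move. Let $\sigma$ make these moves. Everywhere else it stops in the finitary case and plays $a$ in the infinitary case. In the finitary case, $\sigma$ is a finite tree if $N$ is finite.

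For the last statement, let $c_w$ be the context that supplies $u_1$ at the times where $p(w)$ has $\one$, and $u_0$ at all other times. Then $c_w\in[p(w)]$. Suppose $c_w\in[p(w')]$. At each common position $k$ of $w$ and $w'$, every $\one$ of $\langle w'_k\rangle$ is a $\one$ of $\langle w_k\rangle$, so $w'_k=w_k$. No word of $K$ is a proper prefix of another, so $w'=w$. Thus $c_w\in W(\sigma)$ iff $w\in N(\sigma)$, and the statement follows.

\paragraph{Claim 2.}
\emph{If $N(\sigma)$ is a solution, no challenger dominates $\sigma$. Otherwise, some challenger dominates $\sigma$ and succeeds in a context of $[h_0]$.}

Let $\tau$ be a challenger. Starting from $\lambda$, append the expected letter for as long as $\tau$ makes legal moves. The resulting nonempty word $r$ is a prefix of some $t(S)$ with $S\in\T$, or equals one. When $r$ is infinite, this uses that $\T$ is closed. In a context of $[r]$, the play of $\tau$ either equals $r$ or continues it with an illegal move. No prefix of that play is an escape, so it fails. Hence $\tau$ fails throughout $[t(S)]$. If $N(\sigma)$ meets $S$, then $\sigma$ succeeds somewhere in $[t(S)]$ by \eqref{eq:clash}, and $\tau$ does not dominate $\sigma$.

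Now suppose that $N(\sigma)$ misses a test $S$. Let $\tau$ make the moves of $t(S)$ until an escape occurs. In the infinitary case, it then plays $a$ forever. In the finitary case, it stops after an escape in $E$, while after $\any\zero$ it plays $a$ once and stops. Under mandatory stopping, it also stops after $n$ rounds without an escape, where $n\ge2$ bounds the length of all plays of $\sigma$.

Let $c\in[p(w)]$ with $w\in N(\sigma)$. By \eqref{eq:clash}, $p(w)$ clashes with $t(S)$. So the play of $\tau$ in $c$ escapes at or before the position of the clash. The escape is not $\any\zero$, because $p(w)$ begins with $\zero\one$. Hence $\tau$ succeeds in $c$, and $\tau$ dominates $\sigma$. It also succeeds on the values $u_0,u_0,u_1,\dots$ in the finitary case, and on the constant value $u_0$ in the infinitary case. These contexts belong to $[h_0]$.

\paragraph{Claim 3.}
\emph{Under mandatory stopping and on infinite traces, no challenger is best-effort.}

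Let $\tau$ be a challenger. If it does not play $a$ after $\any$, it fails throughout $[\any]$. Changing it after $\any$ so that $\any\zero\one$, respectively $\any\zero^\omega$, becomes a play is a strict improvement. So assume that $\tau$ is consistent with $\any\zero$.

Under mandatory stopping, let $\pi$ be the play of $\tau$ in the constant context $u_0$. It extends $\any\zero$ and contains no $\one$, so it fails. Change $\tau$ to play $a$ once more at $\pi$ and then stop. This loses no context, and it gains one that supplies $u_1$ in the extra round.

On infinite traces, suppose first that $\tau$ has no play in $\any\zero B^*\zero^\omega$. Then playing $a$ forever after $\any\zero$ is a strict improvement. Otherwise, let $\pi\zero^\omega$ be a play with $\pi\in\any\zero B^*$. Since $\tau$ plays $a$ at $\pi$, this is its only successful play extending $\pi$. Change $\tau$ to play $b$ at $\pi$ and $a$ forever afterwards. Because $v(a)=v(b)$, every context in $[\pi\zero^\omega]$ now yields a play in $\pi B\zero^\omega$, which succeeds. The new strategy also succeeds on the nonempty set $[\pi\one\zero^\omega]$, where $\tau$ fails.

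\paragraph{Completing the proof.}
A strategy $\sigma$ consistent with $h_0$ is a candidate, and only challengers can succeed in $[h_0]$. By Claim 2, inexcusable responsibility is attributed on $h_0$ under $\sigma$ iff $N(\sigma)$ is not a solution. A coherent superset of a solution is a solution, so Claim 1 gives (a).

For (b), let $\sigma$ be best-effort. It is a candidate by Claim 3. The set $N(\sigma)$ is a solution by Claim 2, since the domination there is strict. It is maximal by Claim 1, since adding one word coherently would give a strictly better candidate. Conversely, by Claim 1 a maximal solution equals $N(\sigma)$ for some candidate $\sigma$, and no candidate strictly dominates $\sigma$. By Claim 2, no challenger does either.
\end{proof}

\paragraph{Computations as Colorings.}
A test constrains each position separately, so it cannot directly relate distant positions of a word. We therefore express computation through constraints on pairs of words that differ only locally.

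Our Turing machines are deterministic and have one tape, infinite to the right. They move the head at every step, and never fall off the left end when started on an input. Each state has a parity, which is $0$ initially and flips at every step. Any machine can be put in this form.

Let $\Theta$ be the tape alphabet. Let $\Delta$ consist of $\Theta$ and the \emph{head letters}, which pair a state with a tape symbol. An \emph{$n$-configuration} is a word $\kappa\in\Delta^n$ with exactly one head letter, and $\pty(\kappa)$ is the parity of its state. Write $\kappa\vdash\kappa'$ if one step of the machine takes the $n$-configuration $\kappa$ to the $n$-configuration $\kappa'$. Such words differ at exactly two positions, and a proper mixture of them has either no head letter or two. Consequently:
\begin{equation}\label{eq:mix}
\begin{gathered}
\text{if $\kappa\vdash\kappa'$, an $n$-configuration that agrees at each position}\\
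\text{with $\kappa$ or with $\kappa'$ is equal to $\kappa$ or to $\kappa'$.}
\end{gathered}
\end{equation}

A \emph{coloring} is a partial map from $n$-configurations to $\{0,1\}$. It satisfies a \emph{constraint} $(C,i)$ if it gives color $i$ to some member of $C$. For a set $F$ of $n$-configurations with no $\vdash$-successor, let $\C_n(F)$ consist of
\[
(\{\kappa,\kappa'\},0)\text{ and }(\{\kappa,\kappa'\},1)\ \text{ for }\kappa\vdash\kappa',
\qquad
(\{\kappa\},1-\pty(\kappa))\ \text{ for }\kappa\in F.
\]
The \emph{canonical coloring} gives $\kappa$ the color $1-\pty(\kappa)$ if $\kappa$ reaches $F$ under $\vdash^*$, and the color $\pty(\kappa)$ otherwise.

\begin{lemma}\label{lem:color}
The canonical coloring satisfies $\C_n(F)$. Every coloring that satisfies $\C_n(F)$ agrees with it on all configurations that reach $F$.
\end{lemma}
\begin{proof}
If $\kappa\vdash\kappa'$, their parities differ. Also $\kappa\notin F$, so by determinism either both reach $F$ or neither does. They therefore receive different canonical colors. The constraints for $F$ hold by definition. Conversely, the two constraints for $\kappa\vdash\kappa'$ force both to be colored, with different colors. The second statement follows by backward induction along the run to $F$.
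\end{proof}

\begin{lemma}\label{lem:finite}
From a Turing machine one can compute a finitary box system for which the following are equivalent: the machine uses finitely many cells on the empty input; the system has a solution; the system has a finite maximal solution.
\end{lemma}
\begin{proof}
A solution will announce a space bound $n$ through a word $e^n\bot$, and certify it by coloring the $n$-configurations.

Let $\Gamma=\Delta\cup\{e,d_0,d_1,\bot,\top\}$. The set $\Delta\cup\{e\}$ is one class of $\approx$, and the other classes are singletons. Let
\[
K=\{e^n\bot:n\ge1\}\ \cup\ \{\kappa d_i:\kappa\text{ a configuration},\ i\in\{0,1\}\}\ \cup\ \Theta^+\top .
\]
This language is prefix-free and definable. The \emph{body} of a word of $K$ is the word without its last letter.

Let $\iota_n$ be the initial $n$-configuration. Let $F_n$ contain the $n$-configurations whose next step would move the head past the last cell. For each $n\ge1$ and each $(C,i)\in\C_n(F_n)\cup\{(\{\iota_n\},0)\}$, define a test \emph{of level $n$} by
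\[
S_k=\{e,\bot\}\cup\{\kappa_k:\kappa\in C\}\ \ (k<n),\qquad
S_n=\{e,d_i\},\qquad
S_k=\{e,\bot\}\ \ (k>n).
\]
By \eqref{eq:mix}, the words of $K$ lying in this test are exactly the words $e^j\bot$ with $j\ne n$ and the words $\kappa d_i$ with $\kappa\in C$.

Let $\T$ be the closure of these tests together with $\{e,\bot\}^\omega$. The tests form a definable set. Indeed, before position $n$ each $S_k\cap\Delta$ is a single tape symbol, except at one position or two adjacent positions, whose contents come from a finite list. For a constraint from $F_n$, the exceptional position is $n-1$. For $\iota_n$, it is $0$ and the tape is blank. Each level has finitely many tests, so every test added by the closure contains $\{e,\bot\}$ at all positions.

Let $N$ be a solution. It meets $\{e,\bot\}^\omega$, so it contains some $e^n\bot$. Since $e\not\approx\bot$, this $n$ is unique. Since $d_0\not\approx d_1$, giving $\kappa$ the color $i$ when $\kappa d_i\in N$ defines a coloring. The tests of level $n$ show that this coloring satisfies $\C_n(F_n)$ and gives $\iota_n$ the color $0$. By Lemma~\ref{lem:color}, $\iota_n$ does not reach $F_n$. So the machine stays within $n$ cells.

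Conversely, suppose the machine stays within $n$ cells. With $\chi$ the canonical coloring, put
\[
N=\{e^n\bot\}\ \cup\ \{\kappa d_{\chi(\kappa)}:\kappa\text{ an $n$-configuration}\}\ \cup\ \Theta^n\top .
\]
The words of $N$ have distinct bodies of length $n$, so $N$ is finite and coherent. It meets the tests of level $n$ by Lemma~\ref{lem:color}, and all other tests through $e^n\bot$.

For maximality, let $w\in K\setminus N$. If its body is shorter than $n$, padding with $e$ or with blanks extends it to the body of a word $w'\in N$. Otherwise, its first $n$ letters form the body of a word $w'\in N$. In both cases, the first difference between $w$ and $w'$ occurs at the last letter of one of them. That letter is alone in its class, so $N\cup\{w\}$ is not coherent.
\end{proof}

For the infinitary construction, let $\Pi=\{0,1\}^3$. We identify a triple $(\alpha,\beta,\gamma)$ of infinite bit sequences with a word in $\Pi^\omega$.

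\begin{lemma}\label{lem:infinite}
From a Turing machine that halts exactly on a set $\Bad\subseteq\Pi^+$, one can compute an infinitary box system that has a solution iff
\begin{equation}\label{eq:nf}
\exists\alpha\,\forall\beta\,\exists\gamma\ \bigl(\gamma\text{ has infinitely many $1$s, and no prefix of }(\alpha,\beta,\gamma)\text{ is in }\Bad\bigr).
\end{equation}
If the system has a solution, it has a maximal one.
\end{lemma}
\begin{proof}
A solution will choose $\alpha$, a test will choose $\beta$, and a word lying in that test will supply $\gamma$. Colorings will force the solution to cut off every bad prefix.

Let the machine read a disjoint copy of $\Pi$, so that $\Pi\cap\Delta=\emptyset$. The alphabet $\Gamma$ is the union of the classes
\[
\Delta\cup\Pi\cup\{e,\$\},\quad\{m_0,\hat m_0\},\quad\{m_1,\hat m_1\},\quad\{d_0\},\quad\{d_1\},\quad\{\bot\},\quad\{\#\}.
\]
The language $K$ has five kinds of words:
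\begin{itemize}
\item \emph{bit words} $e\,m_{s_0}\cdots m_{s_{k-1}}\hat m_{s_k}\#^\omega$, for nonempty bit strings $s_0\cdots s_k$;
\item \emph{color words} $\kappa\,\$\,d_i\,\#^\omega$, for configurations $\kappa$ and $i\in\{0,1\}$;
\item \emph{cut words} $w\bot\#^\omega$, for $w\in\Pi^+$;
\item \emph{paths} $(\alpha,\beta,\gamma)\in\Pi^\omega$ in which $\gamma$ has infinitely many $1$s;
\item the words of $\Delta^\omega$.
\end{itemize}

Let $F_n$ now be the set of halting $n$-configurations. For $n\ge|w|$, let $\iota(w,n)$ be the initial $n$-configuration on input $w$. The \emph{hull} of a set of infinite words is the sequence whose $k$-th entry is the set of their $k$-th letters. There are three families of tests.
\begin{enumerate}
\item[(T1)] For $n\geq1$ and $(C,i)\in\C_n(F_n)$, take the hull of $\{\kappa\,\$\,d_i\,\#^\omega:\kappa\in C\}$.
\item[(T2)] For $w\in\Pi^+$ and $n\ge|w|$, take the hull of $\iota(w,n)\,\$\,d_0\,\#^\omega$ and the cut words of all nonempty prefixes of $w$, including $w$ itself.
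\item[(T3)] For $\alpha,\beta\in\{0,1\}^\omega$, take $S^{\alpha,\beta}$, where
\[
S^{\alpha,\beta}_k=\{(\alpha_k,\beta_k,0),(\alpha_k,\beta_k,1)\}\ \cup\
\begin{cases}\{e\}&\text{if }k=0,\\ \{m_0,m_1,\hat m_{1-\alpha_{k-1}},\#\}&\text{if }k>0.\end{cases}
\]
\end{enumerate}
The only words of $K$ lying in a test of type (T1) or (T2) are those used to form it. For (T1) this follows from \eqref{eq:mix}. For (T2), each position offers at most one letter of $\Delta$ and at most one of $\Pi$, and all late positions offer only $\#$. The words of $K$ lying in $S^{\alpha,\beta}$ are the paths $(\alpha,\beta,\gamma)$ and the bit words of strings $s_0\cdots s_k$ with $s_k\ne\alpha_k$.

Let $\T$ be the closure of the three families. The families (T1) and (T2) are definable as in Lemma~\ref{lem:finite}. The family (T3) is given by conditions on adjacent positions, so it is definable and closed. A test added by the closure is a limit of tests (T1) or (T2) with $n\to\infty$. It therefore contains a letter of $\Delta$ at every position.

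\emph{A solution gives \eqref{eq:nf}.} Let $N$ be a solution. By coherence, the strings of its bit words are pairwise prefix-comparable. Choose $\alpha$ extending all of them, and fix any $\beta$. No bit word of $N$ lies in $S^{\alpha,\beta}$, so $N$ contains a path $(\alpha,\beta,\gamma)$.

Suppose this path has a prefix $w\in\Bad$. For large $n$, the configuration $\iota(w,n)$ reaches $F_n$. By coherence the color words of $N$ define a coloring, and by (T1) it satisfies $\C_n(F_n)$. By Lemma~\ref{lem:color}, it gives $\iota(w,n)$ the color $1$. So $N$ can meet the test (T2) for $w,n$ only through a cut word $w'\bot\#^\omega$ with $w'$ a prefix of $w$. At their first difference, this word has $\bot$ and the path has a letter of $\Pi$. This contradicts coherence.

\emph{\eqref{eq:nf} gives a solution.} Let $\alpha$ be a witness. Let $N$ consist of:
\begin{itemize}
\item the bit words of the nonempty prefixes of $\alpha$;
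\item the color words of the canonical colorings, for all $n$;
\item the cut words of the prefix-minimal members of $\Bad$;
\item all paths with no prefix in $\Bad$;
\item all words of $\Delta^\omega$.
\end{itemize}
Two bit words of $N$ first differ at $m_i$ versus $\hat m_i$. Any other two words of $N$ first differ within the class $\Delta\cup\Pi\cup\{e,\$\}$. For color words, this holds because each configuration has only one color. For cut words, it holds because a minimal bad word is a prefix neither of another minimal bad word nor of a path in $N$. So $N$ is coherent.

By Lemma~\ref{lem:color}, $N$ meets (T1). It meets (T2) through a cut word if $w\in\Bad$. If $w\notin\Bad$, then $\iota(w,n)$ has canonical color $0$, and $N$ meets (T2) through that color word. It meets $S^{\alpha',\beta}$ through a bit word if $\alpha'\ne\alpha$, and through the path given by \eqref{eq:nf} if $\alpha'=\alpha$. It meets the remaining tests through $\Delta^\omega$.

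Finally, the union of a chain of coherent sets is coherent. By Zorn's lemma, every solution extends to a maximal one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:transparent} and~\ref{thm:optional} give the transparent column and the entries for \Avoid{} under optional stopping. Let $M$ be masking.

\emph{Stopping semantics.} Deciding whether a machine uses finitely many cells on the empty input is $\Sigma^0_1$-hard. To reduce from halting, simulate a machine while marking a fresh cell for each simulated step. Lemmas~\ref{lem:box} and~\ref{lem:finite} transfer this hardness to both problems under mandatory stopping, and to \Excuse{} under optional stopping. For membership in $\Sigma^0_1$ under mandatory stopping, enumerate the finite strategy trees consistent with $h$ and apply Theorem~\ref{thm:check}(1).

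\emph{Infinite traces.} Strategies and contexts can be coded by sets of integers, and the relation $c\in W(\sigma)$ is arithmetical. An instance of \Excuse{} is positive iff there is a $\sigma$ consistent with $h$ such that
\[
\forall\sigma'\,\forall c\ \exists c'\ \Bigl(c\in[h]\cap\bigl(W(\sigma')\setminus W(\sigma)\bigr)\ \Longrightarrow\ c'\in W(\sigma)\setminus W(\sigma')\Bigr).
\]
Hence both problems are in $\Sigma^1_3$.

For hardness, use Kleene's normal form \citep{Rog67}. Membership of $j$ in a given $\Sigma^1_3$ set can be written as
\[
\exists\alpha\in\{0,1\}^\omega\ \forall\beta\in\{0,1\}^\omega\ \exists\delta\in\mathbb N^\omega\ \forall k\quad R(j,\alpha|_k,\beta|_k,\delta|_k),
\]
where $R$ is decidable and $|_k$ takes the prefix of length $k$. Code $\delta$ by $\gamma=0^{\delta_0}1\,0^{\delta_1}1\cdots$. The codes are exactly the sequences with infinitely many $1$s. Put a word of $\Pi^+$ in $\Bad$ if $R$ fails on it for some $k$ not exceeding the number of $1$s in its third component. This set is decidable uniformly in $j$, and the displayed statement becomes \eqref{eq:nf}. Lemmas~\ref{lem:box} and~\ref{lem:infinite} complete the reduction. All reductions to \Excuse{} use the history $h_0$.
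\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(1) A computable bound would leave finitely many strategies to check with Theorem~\ref{thm:check}(1). This would decide $\Avoid_M$.

(2) The constructible subsets of $\mathbb N$ form a $\Sigma^1_2$ set, provably in ZFC \citep[Chapter~25]{Jech03}. So the existence of a non-constructible subset is a $\Sigma^1_3$ sentence. Apply the reduction above to this sentence. The proof of its correctness is carried out in ZFC. The sentence is false in G\"odel's constructible universe and true after adding a Cohen real, which gives independence. \citet{Fin11} uses the constructible universe in a related way to obtain independence results for counter automata.
\end{proof}

\end{document}
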